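\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mse}{mse}

\begin{document}
\title{The Least and the Most Informative Couplings of Rotation-Invariant Matrices in Distributed Sensing Networks}
\author{Claude}
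\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The terminals of a distributed sensing network usually either share one random sensing matrix or draw their matrices independently. We consider all couplings of the matrices that are invariant under a common rotation and have prescribed bounded spectra. We compare them by the mutual information per sample in the large-system limit, for a fixed number of terminals and white Gaussian noise. The comparisons hold uniformly over all sources of bounded power, with arbitrary dependence across terminals and samples. We prove that the aligned coupling, of which a shared matrix is the main example, is always the least informative. We determine exactly for which spectra a most informative coupling exists, and we construct it. It exists for two terminals, and for any number of terminals whose compression ratios sum to at most one. For row-orthogonal matrices with total ratio below one, we compute the largest loss caused by independent matrices; it is positive and below half a nat per sample. The main tool transfers monotonicity along a path of couplings from i.i.d.\ Gaussian sources to all sources. An example shows that the order does not extend to the mean squared error.
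\end{abstract}

\section{Introduction}
A distributed sensing network measures dependent signals at separate terminals and recovers them at one fusion center. Two choices of random sensing matrices dominate the literature. In distributed compressive sensing \cite{baron}, every terminal draws its own matrix. In the multiple measurement vector problem \cite{cotter}, all terminals use the same one. Bereyhi, Haghighatshoar and M\"uller \cite{bhm} analyzed the first model by the replica method, for rotation-invariant matrices of arbitrary spectra, and asked how well a decoder can exploit the dependence among the signals. The same question can be put to the encoders. The matrices are fixed before the signals are seen, so the terminals may coordinate them while each keeps its own matrix ensemble. Independence and equality are only two of the possible couplings.

Earlier comparisons concern these two couplings and particular signal models. Heckel and B\"olcskei \cite{heckel} gave joint sparse recovery guarantees that benefit from different matrices. For jointly sparse signals with independent amplitudes, the replica analysis of Zhu, Baron and Krzakala \cite{zhu} gives the same error in both models. For one terminal and an i.i.d.\ source, the replica formula for rotation-invariant matrices \cite{tulino} was proved under additional assumptions in \cite{bmmk,li}, and Tan, Yang and Rush \cite{tan} order spectra by the fixed point of a message passing algorithm. For two terminals and i.i.d.\ Gaussian sources, the extremal couplings follow from Fiedler's determinant inequality \cite{fiedler}. We know of no result that orders couplings for general sources.

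\subsection*{Contributions}
We solve the extremal problem for the mutual information per sample, among jointly rotation-invariant couplings with bounded spectra and in the large-system limit. One coupling is worst for every source of bounded power. A single coupling is best for every such source if and only if there are two terminals or the spectra satisfy an explicit packing condition (Theorem~\ref{th:ext}). For row-orthogonal matrices with total compression ratio below one, we find the exact worst-case price of drawing the matrices independently (Theorem~\ref{th:price}).

These results come from a comparison principle that reduces inequalities for all sources to inequalities between determinants (Theorem~\ref{th:comp}). It needs neither a replica assumption nor a formula for the information. We do not obtain such a formula, and we make no claim about the error of a particular decoder. Even the minimum mean squared error does not follow the order (Proposition~\ref{pr:mse}).

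\subsection*{Notations}
Bold capitals denote operators on $\R^J\otimes\R^N$, written as $J\times J$ arrays of $N\times N$ blocks. A $J\times J$ matrix $\Sigma$ acts as $\Sigma\otimes I_N$, an $N\times N$ matrix $O$ acts as $I_J\otimes O$, and a scalar acts as a multiple of the identity. The partial trace $\ov{\bB}$ is the $J\times J$ matrix with entries $N^{-1}\tr\bB_{jk}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the trace norm \emph{divided by} $N$. The semidefinite order is $\preceq$. Logarithms are natural.

\section{Problem Formulation}
Terminal $j\in\{1,\dots,J\}$ reports $y_j=A_jx_j+z_j\in\R^{M_j}$, and the fusion center knows all the matrices. The number $J\ge2$ is fixed and $N\to\infty$. We assume the following.

(a) The source $x=(x_1,\dots,x_J)$, with $x_j\in\R^N$, has any law with $\Ex\|x\|^2\le pN$. The set of these laws is $\cP_N(p)$.

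(b) $A_j=D_jO$, where the $D_j$ are deterministic and $O$ is one Haar orthogonal matrix, independent of $x$. We put $S_j=D_j^\T D_j$ and call $\bS=\diag(S_1,\dots,S_J)$ the \emph{design}.

(c) $0\preceq S_j\preceq\kappa$, and the empirical eigenvalue law of $S_j$ converges to a law $\mu_j$ that is not a point mass. The smallest and largest points of its support are $\lambda_j^-$ and $\lambda_j^+$.

(d) The $z_j$ are standard Gaussian and independent of everything else. Other noise variances are absorbed in $D_j$.

\subsection{Couplings}
A sequence of designs satisfying (c) is a \emph{coupling} of $\mu_1,\dots,\mu_J$. The law of each $A_j^\T A_j$ depends only on the spectrum of $S_j$, so couplings differ in how the eigenvectors of different terminals are placed relative to each other.

Every ensemble that is invariant under right multiplication of all $A_j$ by a common orthogonal matrix is a mixture of models (b). The inequalities below pass to such mixtures by Fatou's lemma, provided that (c) holds almost surely for large $N$ and $\|\bS\|_*$ is uniformly integrable. This covers the independent matrices of \cite{bhm} with bounded spectra, as well as shared or independent i.i.d.\ Gaussian matrices.

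A coupling is \emph{aligned} if all $S_j$ are diagonal in one basis, with nonincreasing diagonals. A shared matrix is aligned. A coupling is \emph{complementary} if it satisfies one of the following for all $N$.
\begin{itemize}
\item[(C1)] $J=2$, and $S_1,S_2$ are diagonal in one basis, with oppositely ordered diagonals.
\item[(C2)] The matrices $S_j-\lambda_j^-$ are positive semidefinite and have mutually orthogonal ranges.
\item[(C3)] The matrices $\lambda_j^+-S_j$ are positive semidefinite and have mutually orthogonal ranges.
\end{itemize}
If $\sum_jM_j\le N$, then (C2) says that the row spaces of the terminals are mutually orthogonal.

\subsection{Performance Measure}
For any $\bS\succeq0$, block diagonal or not, let
\begin{equation}
\cI(\bS)=\frac1N I\big(x;\bS^{1/2}Ox+z\,\big|\,O\big),\qquad
\cG(\bS,\Sigma)=\frac1{2N}\log\det(1+\bS\Sigma),
\end{equation}
with $z$ standard Gaussian. For a design, $\cI(\bS)$ is the mutual information per sample between the source and the measurements. It equals $\cG(\bS,\Sigma)$ when the samples $(x_{1n},\dots,x_{Jn})$ are i.i.d.\ $\mathcal N(0,\Sigma)$. It is unchanged when all $S_j$ are conjugated by one orthogonal matrix.

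For two sequences we write $\bS\precsim\bS'$ if
\[
\limsup_{N\to\infty}\ \sup_{\cP_N(p)}\big[\cI(\bS_N)-\cI(\bS'_N)\big]\le0\qquad\text{for every }p.
\]
This is an asymptotic form of the ``more capable'' order of K\"orner and Marton \cite{km77}.

\section{Main Results}
We state the results here and prove them in Section~\ref{sec:der}.

\subsection{Extremal Couplings}
\begin{theorem}\label{th:ext}
Assume (a)--(d), and let $\bS$ be any coupling of $\mu_1,\dots,\mu_J$.
\begin{itemize}
\item[(i)] $\bS^\circ\precsim\bS$ for every aligned coupling $\bS^\circ$ of these laws.
\item[(ii)] $\bS\precsim\bS^\star$ for every complementary coupling $\bS^\star$ of these laws.
\item[(iii)] There is a coupling that dominates all couplings in the order $\precsim$ if and only if
\begin{equation}\label{eq:pack}
J=2,\qquad\text{or}\qquad\sum_j\mu_j\big((\lambda_j^-,\infty)\big)\le1,\qquad\text{or}\qquad\sum_j\mu_j\big([0,\lambda_j^+)\big)\le1 .
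\end{equation}
\end{itemize}
\end{theorem}

In particular, no source of bounded power gains information per sample, in the limit, when independent matrices are replaced by a shared one. For a discrete source, the theorem also orders the equivocation $H(x|y,A)/N$. If some coupling drives it to zero, so does a complementary one. Condition \eqref{eq:pack} is the matrix counterpart of Dall'Aglio's condition for pairwise countermonotone random variables \cite{dall}.

\subsection{The Price of Independence}
Call the terminals \emph{row-orthogonal} if $S_j=\gamma_jP_j$, where $\gamma_j>0$ is fixed and $P_j$ is a projection of rank $M_j$, with $M_j/N\to\rho_j>0$. Let $\cI_{\rm ind}$ be the information per sample when the ranges of the $P_j$ are independent and uniformly distributed. Let $\cI_\perp$ be its value when they are mutually orthogonal.

\begin{theorem}\label{th:price}
For row-orthogonal terminals with $\rho=\sum_j\rho_j<1$,
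\begin{equation}\label{eq:g}
\sup_p\ \limsup_{N\to\infty}\ \sup_{\cP_N(p)}\big[\cI_\perp-\cI_{\rm ind}\big]
=g:=\frac12\Big[(1-\rho)\log(1-\rho)-\sum_j(1-\rho_j)\log(1-\rho_j)\Big],
\end{equation}
and $0<g\le\rho/2$. With an aligned coupling in place of the independent one, the left side is infinite.
\end{theorem}

For two terminals with $\rho_1=\rho_2\uparrow1/2$, the price $g$ tends to half a bit per sample.

\subsection{Gaussian Comparison Principle}
\begin{theorem}\label{th:comp}
For $t\in[0,1]$, let $0\preceq\bS_N(t)\preceq\kappa$ be operators on $\R^J\otimes\R^N$. Suppose that there are a constant $\ell$ and a real function $c$ such that, for all rational $t<t'$ and all $\Sigma\succ0$,
\begin{align*}
\limsup_N\|\bS_N(t')-\bS_N(t)\|_*&\le\ell\,(t'-t),\\
\limsup_N\big[\cG(\bS_N(t'),\Sigma)-\cG(\bS_N(t),\Sigma)\big]&\le c(t')-c(t).
\end{align*}
Then, for every $p$,
\[
\limsup_N\ \sup_{\cP_N(p)}\big[\cI(\bS_N(1))-\cI(\bS_N(0))\big]\le c(1)-c(0).
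\]
The same holds along any subsequence of dimensions.
\end{theorem}

For some pairs of couplings, no path needs to be supplied.

\begin{corollary}\label{co:block}
Suppose that all terminals of the couplings $\bS$ and $\bS'$ are block diagonal with respect to one orthogonal decomposition of $\R^N$, with largest block dimension $o(N)$. Then $\bS\precsim\bS'$ if and only if $\limsup_N[\cG(\bS_N,\Sigma)-\cG(\bS'_N,\Sigma)]\le0$ for every $\Sigma\succ0$.
\end{corollary}

\section{Distributed Compressive Sensing}
\subsection{Sparse Gaussian Priors}
The inequalities of Theorem~\ref{th:ext} can be strict for sparse sources. Let the samples be i.i.d., with covariance $\Sigma$ and finite fourth moments. By \eqref{eq:immse} below and the linear estimation bound, the gap $\cG(\bS,\Sigma)-\cI(\bS)$ is nonnegative and nondecreasing in $\bS$. For $\bS\preceq\gamma$ it is therefore at most the gap of the single-letter channel with signal-to-noise ratio $\gamma$. By the second identity in \eqref{eq:immse}, that gap is $o(\gamma^2)$ as $\gamma\to0$.

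Take two row-orthogonal terminals with $\gamma_1=\gamma_2=\gamma$ and $\rho_1+\rho_2<1$. Expanding $\cG$ to second order gives, as $N\to\infty$ and then $\gamma\to0$,
\[
\cI_\perp-\cI_{\rm ind}=\tfrac12\gamma^2\Sigma_{12}^2\,\rho_1\rho_2+o(\gamma^2),\qquad
\cI_{\rm ind}-\cI(\bS^\circ)=\tfrac12\gamma^2\Sigma_{12}^2\big(\min\{\rho_1,\rho_2\}-\rho_1\rho_2\big)+o(\gamma^2).
\]
In the jointly sparse model of \cite{bhm}, $\Sigma_{12}$ is the power of the common component. The independent matrices used there are thus strictly suboptimal at low signal-to-noise ratio.

\subsection{Mean Squared Error}
Let $\mse(\bS)$ be the minimum mean squared error per entry of $x$. The operator $\bS+r$ describes the network together with a white side observation of $x$ at signal-to-noise ratio $r$. By \eqref{eq:immse}, and since the error covariance under $\bS+r$ is at most $1/r$,
\[
\cI(\bS')-\cI(\bS)=\frac J2\int_0^\infty\big[\mse(\bS+r)-\mse(\bS'+r)\big]\,dr .
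\]
Hence Theorem~\ref{th:ext} orders the error integrated over the quality of the side observation. The integral cannot be dropped.

\begin{proposition}\label{pr:mse}
For every $a\ge1$ there are an i.i.d.\ source and two row-orthogonal terminals, with equal ratios and gains, such that $\limsup_N\mse\le2$ for a shared matrix, while $\liminf_N\mse\ge3a^2/4$ for both independent and complementary matrices.
\end{proposition}

The mechanism is that of K\"orner and Marton \cite{km79}: a shared matrix lets the fusion center measure $x_1-x_2$ without interference.

\section{Derivations}\label{sec:der}
Let $\bC$ be the posterior covariance of $Ox$, given $O$ and $\bS^{1/2}Ox+z$, and put $\bE(\bS)=\Ex\bC$. We use standard facts about Gaussian channels \cite{pv,pp,rpd}. Independent observations with operators $\bS$ and $\bS'$ are equivalent to one with $\bS+\bS'$. Hence $\bE$ is nonincreasing in the semidefinite order. Moreover,
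\begin{equation}\label{eq:immse}
d\cI=\frac1{2N}\tr(\bE\,d\bS),\qquad \frac{d}{dr}\tr\bE(\bS+r)=-\Ex\|\bC\|_F^2 .
\end{equation}
Rotation invariance gives $\Ex[(Ox)(Ox)^\T]=\Ex\,\ov{xx^\T}\preceq p$. Comparison with a linear estimator then yields
\begin{equation}\label{eq:lin}
\bE(\bS)\preceq p(1+p\bS)^{-1},\qquad |\cI(\bS)-\cI(\bS')|\le\frac p2\|\bS-\bS'\|_* .
\end{equation}

\subsection{One Step of the Comparison}
Put $\cI_\eta(\bS)=\eta^{-1}\int_\eta^{2\eta}\cI(\bS+r)\,dr$.

\begin{proposition}\label{pr:step}
Fix $J$ and $\kappa,b,\eta>0$. There are a constant $C$ and a sequence $\epsilon_N\to0$ such that, for every source with $\|x\|^2\le bN$ almost surely and all $0\preceq\bS,\bS'\preceq\kappa$,
\[
\cI_\eta(\bS')-\cI_\eta(\bS)\le\max_{0\preceq\Sigma\preceq b}\big[\cG(\bS',\Sigma)-\cG(\bS,\Sigma)\big]+C\|\bS'-\bS\|_*^2+\epsilon_N .
\]
\end{proposition}

The proof shows that the error covariance of any source looks locally like that of an i.i.d.\ Gaussian source. For i.i.d.\ priors, this resolvent form is the prediction of Opper and Winther \cite{ow}. Step~1 is in the spirit of the pinning lemma \cite{mont}. Step~2 is the usual concentration argument for Bayes-optimal inference \cite{barbier}. Step~3 differentiates along the orthogonal group, as in \cite{pastur}.

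\begin{proof}
Below, $C$ depends only on $J,\kappa,b,\eta$. By conditioning on $\det O$ and absorbing a reflection in the source, we may assume that $O$ is Haar on $SO(N)$, with $N\ge3$. The bounds \eqref{eq:lin} remain valid. Put $\delta=\bS'-\bS$ and $\bS_t=\bS+t\delta$ for $t\in[0,1]$, and let $r\in[\eta,2\eta]$.

\emph{Step 1: concentration of the free energy.} For a source law $P$ and an operator $\bT$, define
\[
\cH(\Delta)=z^\T\bT^{1/2}\Delta-\tfrac12\Delta^\T\bT\Delta,\qquad
F(\bT)=\frac1N\log\int e^{\cH(O(x'-x))}P(dx').
\]
The posterior is proportional to $e^{\cH}P$, and $\Ex F=-\cI$. Suppose $\eta\preceq\bT\preceq\kappa+5\eta$. For fixed $x$, the gradient of $F$ in $z$ has norm at most $C/\sqrt N$. Its gradient in $O$ has Frobenius norm at most $C(1+\|z\|/\sqrt N)$. The Gaussian Poincar\'e inequality and the Poincar\'e inequality on $SO(N)$, whose constant is $O(1/N)$ \cite{meckes}, give $\Var(F\,|\,x)\le C/N$. The function $\phi(\bT)=\Ex[F(\bT)\,|\,x]$ is bounded by $C$ and is $C$-Lipschitz in the operator norm.

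Choose a list of at most $C$ operators $0\preceq\bB\preceq1$ such that, for symmetric $\bC$, every entry of $\ov\bC$, $\ov{\bS\bC}$ and $\ov{\bS'\bC}$ is a linear combination of the numbers $N^{-1}\tr\bB\bC$, with coefficients bounded by $C$. This is done by symmetrizing, shifting and scaling the operators that define these entries. Consider the family of all $\bS_t+r+h\bB$ with $\bB$ in the list and $h\in[0,3\eta]$. It has a $\zeta$-net in operator norm whose size is bounded independently of $N$.

Let $W=W(x)$ record the values of $\phi$ on this net, rounded to multiples of $\zeta$. Letting $\zeta\to0$ slowly, we get $H(W)=o(N)$. Let $F_W$ be defined like $F$, with $P(\cdot|W)$ in place of $P$. Then
\[
F_W-F=\frac1N\log\frac{P(W|y,O)}{P(W)},\qquad\text{so}\qquad \Ex|F_W-F|\le\frac{2H(W)}N .
\]
Thus conditioning on $W$ changes $\cI$ by $o(1)$ on average, and $\Ex|F_W-\Ex[F_W|W]|\to0$ uniformly over the family.

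From now on, all quantities refer to the source law $P(\cdot|W)$ and to the channel $\bT=\bS_t+r$. We call a quantity \emph{negligible} if the average of its absolute value over $W$, $t$ and $r$ tends to zero, uniformly in $P,\bS,\bS'$.

\emph{Step 2: concentration of the partial traces.} By \eqref{eq:immse} and \eqref{eq:lin}, the average of $\Ex\|\bC\|_F^2$ over $r$ is at most $JbN/\eta$. Hence $N^{-2}\Ex\|\bC\|_F^2$ is negligible.

Let $\xi^0=Ox$, and let $\xi^1,\xi^2,\dots$ be independent samples from its posterior. Given the data, all $\xi^i$, $i\ge0$, are i.i.d. Put $\Delta^i=\xi^i-\xi^0$ and $\Delta=\Delta^1$.

Fix $\bB$ in the list. Realize $\bT$ as two independent channels, $\bT-\eta\bB$ and $s^2\bB$, at $s=s_0=\sqrt\eta$. Let $z'$ be the noise of the second channel and $f(s)$ the resulting free energy. Put
\[
R=\frac{\Delta^\T\bB\Delta}{2N},\qquad L=\frac{z'^\T\bB^{1/2}\Delta-s_0\Delta^\T\bB\Delta}{N}.
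\]
For $i=0,1$, Gaussian integration by parts gives
\[
\Ex\big[R^i\,z'^\T\bB^{1/2}\Delta\big]=s_0\Ex\big[R^i(\xi^1-\xi^0)^\T\bB(\xi^1-\xi^2)\big]=s_0N\,\Ex R^{i+1}.
\]
The last equality follows by symmetrizing in $\xi^0,\xi^1$. So $\Ex L=-s_0\Ex R$ and $\operatorname{Cov}(R,L)=-s_0\Var R$. Since $0\le R\le2b$,
\[
\Var R\le C\,\Ex|L-\Ex L|=2C\,\Ex(L-\Ex L)_+ .
\]
For $0<h\le s_0$, put $\alpha=[f(s_0+h)-f(s_0)]/h+2bh$. Because $\|\Delta\|^2\le4bN$, the posterior mean of $e^{hN(L-\alpha)}$ is at most one. Therefore
\[
\Ex(L-\Ex L)_+\le\frac1{hN}+\Ex|\alpha-\Ex\alpha|+(\Ex\alpha-\Ex L)_+ .
\]
For fixed $h$, the middle term is negligible by Step~1. By \eqref{eq:immse} and the monotonicity of $\bE$,
\[
\Ex\alpha-\Ex L\le2bh+\frac{s_0}N\tr\big[\bE(\bT)-\bE(\bT+3s_0h)\big].
\]
The average of the right side over $r$ is at most $Ch$. Letting $N\to\infty$ and then $h\to0$ shows that $\Var R$ is negligible. Since $N^{-1}\tr\bB\bC$ is the conditional mean of $R$ given the data, the variances of the entries of $\ov\bC$ and $\ov{\bT\bC}$ are negligible.

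\emph{Step 3: the identity given by rotation invariance.} Let $\Omega$ be an antisymmetric $N\times N$ matrix and $\psi$ a polynomial. Replacing $O$ by $e^{\epsilon\Omega}O$ does not change $\Ex\psi(\Delta)$. Differentiating at $\epsilon=0$, with $x$ and $z$ fixed, gives
\[
\Ex\big[\nabla\psi(\Delta)^\T\Omega\Delta\big]=\Ex\big[\psi(\Delta)\big(\dot\cH(\Delta^2)-\dot\cH(\Delta^1)\big)\big],\qquad
\dot\cH(\Delta)=z^\T\bT^{1/2}\Omega\Delta-\Delta^\T\bT\Omega\Delta .
\]
After integration by parts in $z$, the right side is
\[
\Ex\big[\psi(\Delta)\big((\Delta^1-2\Delta^3)^\T\bT\Omega\Delta^2+\Delta^{2\T}\bT\Omega\Delta^1\big)\big]
=\Ex\big[\psi(\Delta)\,\Delta^{2\T}(\bT\Omega-\Omega\bT)(\Delta^1-\Delta^3)\big].
\]
Let $u$ and $v$ be $\xi^0$ and $\xi^1$ minus the posterior mean, so that $\Delta=v-u$. Averaging over $\xi^2$ and $\xi^3$, we obtain
\begin{equation}\label{eq:ward}
\Ex\big[\nabla\psi(\Delta)^\T\Omega\Delta\big]=\Ex\big[\psi(\Delta)\,u^\T(\Omega\bT-\bT\Omega)v\big].
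\end{equation}

Now let $\bB$ be any operator with $\|\bB\|\le1$. Apply \eqref{eq:ward} with $\Omega=e_me_n^\T-e_ne_m^\T$ and $\psi(\Delta)=\sum_j(\bB\Delta)_{jm}\Delta_{jn}$. Sum over $m,n$ and divide by $N^2$. Write $[a,a']=\ov{aa'^\T}$ and $\bE=\bE(\bT)$. The left side becomes
\[
\Ex\tr\big(\ov\bB\,[\Delta,\Delta]-[\bB\Delta,\Delta]\big)+O(1/N)=2\tr\big(\ov\bB\,\ov\bE-\ov{\bB\bE}\big)+O(1/N).
\]
The right side becomes $\Ex[\Psi(u,\bT v)-\Psi(\bT u,v)]$, where
\[
\Psi(a,a')=\tr\big([\bB\Delta,a][a',\Delta]-[\bB\Delta,a'][a,\Delta]\big).
\]
Substitute $\Delta=v-u$. All brackets are bounded by $C$. A bracket containing both $u$ and $v$ has second moment at most $CN^{-2}\Ex\|\bC\|_F^2$, so it is negligible. In the remaining products, $u$ and $v$ are conditionally independent with covariance $\bC$. Up to a negligible term, the right side is thus
\[
2\,\Ex\tr\big(\ov{\bB\bC\bT}\;\ov\bC-\ov{\bB\bC}\;\ov{\bT\bC}\big).
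\]
By Step~2, we may replace $\ov\bC$ and $\ov{\bT\bC}$ by their means. The errors are uniform in $\bB$. By duality of the operator and trace norms, $\|(1-\bE\bT)\ov\bE-\bE(1-\ov{\bT\bE})\|_*$ is negligible. The terms containing $r$ explicitly cancel, so
\begin{equation}\label{eq:res}
\big\|(1-\bE\bS_t)\ov\bE-\bE K\big\|_*\ \text{ is negligible},\qquad K=1-\ov{\bS_t\bE}.
\end{equation}

\emph{Step 4: the equivalent Gaussian source.} Define $\bZ=(1-\bE\bS_t)^{-1}\bE$. When $\bE$ is invertible, this is $(\bE^{-1}-\bS_t)^{-1}$. By \eqref{eq:lin}, and by continuity in the singular case,
\[
0\preceq\bZ\preceq b,\qquad (1-\bE\bS_t)^{-1}=1+\bZ\bS_t,\qquad \bE=(1+\bZ\bS_t)^{-1}\bZ .
\]
Hence $\varepsilon=\|\ov\bE-\bZ K\|_*$ is negligible by \eqref{eq:res}. Taking the partial trace gives $\|\ov\bE-\ov\bZ K\|\le\varepsilon$.

For a unit vector $w\in\R^J$, this implies $\|\ov\bE w\|\le b\|Kw\|+\varepsilon$. The Cauchy--Schwarz inequality gives $\|\ov{\bS_t\bE}\,w\|\le C(w^\T\ov\bE w)^{1/2}$. Therefore
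\[
1\le\|Kw\|+C(\|Kw\|+\varepsilon)^{1/2}.
\]
So $\|K^{-1}\|\le C$ when $\varepsilon$ is below a fixed positive constant, and then $\|\bZ-\ov\bZ\|_*\le C\varepsilon$. For larger $\varepsilon$, the last bound holds trivially. We write $\Sigma_{t,r}=\ov\bZ$. Then $0\preceq\Sigma_{t,r}\preceq b$, and $\|\bZ-\Sigma_{t,r}\|_*$ is negligible.

\emph{Step 5: the equivalent source varies slowly.} Let $\bS^+=\bS+\delta_+$, where $\delta_+$ is the positive part of $\delta$. Then $\bS^+\succeq\bS_t$ and $\|\bS^+-\bS_t\|_*\le\|\delta\|_*$. By monotonicity, \eqref{eq:immse} and \eqref{eq:lin},
\[
\int_\eta^{2\eta}\|\bE(\bS_t+r)-\bE(\bS^++r)\|_*\,dr
=2\Big[\cI(\bS_t+r)-\cI(\bS^++r)\Big]_{r=\eta}^{r=2\eta}\le b\|\delta\|_* .
\]
Any two triples $(\bZ_i,\bE_i,\bT_i)$ with $\bZ_i=(1-\bE_i\bT_i)^{-1}\bE_i$ satisfy
\begin{equation}\label{eq:two}
\bZ_1-\bZ_2=(1+\bZ_1\bT_1)(\bE_1-\bE_2)(1+\bT_2\bZ_2)+\bZ_1(\bT_1-\bT_2)\bZ_2 .
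\end{equation}
It follows that the average of $\|\Sigma_{t,r}-\Sigma_{0,r}\|$ over $r$ is at most $C\|\delta\|_*$. Using \eqref{eq:two} again, now with $\bT_1=\bT_2=\bS_t$,
\begin{align*}
\Big|\frac d{dt}\big[\cI(\bS_t+r)-\cG(\bS_t,\Sigma_{0,r})\big]\Big|
&=\frac1{2N}\Big|\tr\delta\big[\bE-(1+\Sigma_{0,r}\bS_t)^{-1}\Sigma_{0,r}\big]\Big|\\
&\le C\|\bZ-\Sigma_{t,r}\|_*+C\|\delta\|_*\|\Sigma_{t,r}-\Sigma_{0,r}\| .
\end{align*}
Integrating over $t$ and averaging over $r$ and $W$ proves the proposition.
\end{proof}

\subsection{Proof of Theorem \ref{th:comp} and Corollary \ref{co:block}}
First let $\|x\|^2\le bN$. The functions $\cG(\bS,\cdot)$ are uniformly Lipschitz, so the hypothesis holds uniformly over $0\preceq\Sigma\preceq b$. Apply Proposition~\ref{pr:step} between consecutive times $i/n$ and sum. This gives
\[
\limsup_N\ \sup\big[\cI_\eta(\bS_N(1))-\cI_\eta(\bS_N(0))\big]\le c(1)-c(0)+C\ell^2/n .
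\]
Let $n\to\infty$. Then let $\eta\to0$, using $|\cI_\eta-\cI|\le bJ\eta$.

For a source in $\cP_N(p)$, condition on whether $\|x\|^2>bN$. This changes $\cI$ by at most $(\log2)/N$. The event has probability $q\le p/b$, and the conditional power on it is at most $p/q$. By \eqref{eq:immse} and \eqref{eq:lin}, its contribution to $\cI$ is at most
\[
\frac{Jq}2\log\Big(1+\frac{\kappa p}q\Big)\le\frac{Jp}{2b}\log(1+\kappa b).
\]
Letting $b\to\infty$ proves the theorem.

In Corollary~\ref{co:block}, necessity follows by taking Gaussian sources. For sufficiency, give the blocks independent uniform labels in $[0,1]$. Let $\bS_N(t)$ agree with $\bS_N$ on the blocks with label at most $t$, and with $\bS'_N$ on the others. The increment of $\cG$ over $(t,t']$ has mean $(t'-t)[\cG(\bS_N,\Sigma)-\cG(\bS_N',\Sigma)]$ and vanishing variance. The fraction of dimensions switched in this interval has mean $t'-t$ and vanishing variance. Every subsequence therefore has a further subsequence on which the hypotheses of Theorem~\ref{th:comp} hold almost surely, with $c=0$. \hfill$\square$

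\subsection{Proof of Theorem \ref{th:ext}(i)}
By \eqref{eq:lin}, we may replace the ordered eigenvalues of each $S_j$ by those of $S_j^\circ$ at a cost $o(1)$. We may then round all eigenvalues down to multiples of $\tau>0$, at a cost $O(\tau)$, and let $\tau\to0$ at the end. Thus
\[
S_j=\tau\sum_kP_{(j,k)},
\]
where $P_{(j,k)}$ projects on the eigenvalues at least $k\tau$. The number of indices $a=(j,k)$ is bounded.

We construct a random path of $N$ moves. Each move acts on a subspace $H$ that is invariant under all $P_a$, starting with $H=\R^N$. Let $n=\dim H$. Let $U_a$ be the range of $P_a$ in $H$, and $m_a=\dim U_a$. Indices with $m_a=0$ are ignored. Draw $\theta$ uniformly from the unit sphere of $H$, and replace
\[
U_a\ \longrightarrow\ \R\theta\oplus(U_a\cap\theta^\perp),\qquad H\ \longrightarrow\ H\cap\theta^\perp .
\]
Almost surely this preserves the dimensions and the nesting of the ranges, and hence the spectra. It changes the design by $O(1/N)$ in $\|\cdot\|_*$. After $N$ moves, the range of every $P_a$ is spanned by an initial segment of the vectors $\theta$. The final design is therefore a common rotation of the rounded $\bS^\circ$.

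Fix $\Sigma\succ0$ and consider one move. Let the columns of $V_a$ be an orthonormal basis of $U_a$, and put $\bV=\diag(V_a)$. Put $Q_{aa'}=\mathbf 1\{a=a'\}+\tau\Sigma_{jj'}$ for $a=(j,k)$ and $a'=(j',k')$. On $H$ we have $\det(1+\bS\Sigma)=\det(\bV^\T Q\bV)$. After the move, this becomes $\det Q\cdot\det(\bV_0^\T Q\bV_0)$, where $\bV_0$ consists of bases of the spaces $U_a\cap\theta^\perp$.

Let $\Pi$ be the orthogonal projection on the range of $Q^{1/2}\bV$, and let $\Theta=I\otimes\theta$. The direction removed from $U_a$ has coordinates $V_a^\T\theta/\|V_a^\T\theta\|$. By Jacobi's identity for complementary minors, the new determinant divided by the old one is
\begin{equation}\label{eq:ratio}
\frac{\det Q\cdot\det\big(\Theta^\T\bV(\bV^\T Q\bV)^{-1}\bV^\T\Theta\big)}{\prod_a\|V_a^\T\theta\|^2}
=\frac{\det(\Theta^\T\Pi\Theta)}{\prod_a\|V_a^\T\theta\|^2}.
\end{equation}

Order the indices so that $m_1\ge m_2\ge\cdots$. Let $q_1,q_2,\dots$ be the Gram--Schmidt basis of the columns of $Q^{1/2}$, and put $\omega_a=q_a^\T\,\Ex[\Theta^\T\Pi\Theta]\,q_a$. The space $\operatorname{span}(q_1,\dots,q_i)\otimes H$ meets the range of $\Pi$ in dimension at least $m_1+\dots+m_i$. Hence all partial sums of $\omega_a-m_a/n$ are nonnegative, and the total is zero. Concavity of $\log\det$ and Hadamard's inequality give
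\[
\Ex\log\det(\Theta^\T\Pi\Theta)-\sum_a\log\frac{m_a}n\le\sum_a\log\frac{n\omega_a}{m_a}\le\sum_a\Big(\omega_a-\frac{m_a}n\Big)\frac n{m_a}\le0 .
\]
The last step is summation by parts, since $n/m_a$ is nondecreasing in $a$.

The variable $\|V_a^\T\theta\|^2$ has a beta law, with $\Ex\log\|V_a^\T\theta\|^2\ge\log(m_a/n)-2/m_a$. So the logarithm of \eqref{eq:ratio} has conditional mean at most $\sum_a2/m_a$. Each $m_a$ drops by one per move. Thus $\cG(\cdot,\Sigma)$ is a supermartingale along the path, up to a total drift $O(N^{-1}\log N)$, and its increments are $O(1/N)$.

Let $\bS_N(t)$ be the design after $\lfloor tN\rfloor$ moves. By Azuma's inequality and the Borel--Cantelli lemma, the hypotheses of Theorem~\ref{th:comp} hold almost surely with $c=0$ for all rational $\Sigma$. By continuity they hold for all $\Sigma$. Theorem~\ref{th:comp} now gives (i). \hfill$\square$

\subsection{Proof of Theorem \ref{th:ext}(ii)}
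\begin{lemma}\label{le:move}
Let $H$ be invariant under all $S_k$, and fix $j$. Let $e\in H$ be a unit eigenvector of $S_k|_H$ for its smallest eigenvalue, for every $k\ne j$. Then $S_j|_H$ can be replaced by a matrix with the same spectrum that has $e$ as an eigenvector for its largest eigenvalue. The replacement changes $\bS$ by at most $2\kappa/N$ in $\|\cdot\|_*$ and does not decrease $\cG(\bS,\Sigma)$ for any $\Sigma\succ0$. The same holds with ``smallest'' and ``largest'' exchanged.
\end{lemma}

\begin{proof}
Work on $H$. Let $S=S_j$ have eigenvalues $d_1\ge\dots\ge d_n$, and put $d_{n+1}=0$. Write $S=\sum_i(d_i-d_{i+1})P_{U_i}$, with nested spaces $U_i$ of dimension $i$. Put $U_i'=U_i\cap e^\perp$ if $U_i\not\subset e^\perp$, and $U'_i=U_{i-1}$ otherwise. These spaces are nested and have dimension $i-1$. Hence $S^-=\sum_i(d_i-d_{i+1})P_{U'_i}$ satisfies $0\preceq S^-\preceq S$ and $S^-e=0$, and its eigenvalues are $d_2,\dots,d_n,0$. The replacement is $S'=S^-+d_1ee^\T$. It has the required spectrum, and $S'-S$ has trace norm at most $2d_1$.

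Take the Schur complement of $\bS+\Sigma^{-1}$ on terminal $j$. This shows that $\det(1+\bS\Sigma)$ equals $\det(Y+S)$ times a positive factor that does not involve $S$. Here $Y\succ0$ is nondecreasing in the other $S_k$. Replacing each of them by its smallest eigenvalue gives a scalar $y>0$ with $Y\succeq y$ and $Ye=ye$. Since $S\succeq S^-$, the ratio $\det(Y+S)/\det(Y+S^-)$ is nonincreasing in $Y$. Therefore
\[
\frac{\det(Y+S)}{\det(Y+S^-)}\le\frac{\det(y+S)}{\det(y+S^-)}=\frac{y+d_1}{y}=\frac{\det(Y+S')}{\det(Y+S^-)} .
\]

For the second statement, apply the construction to $\kappa-S$. It gives $S^+\succeq S$ with $S^+e=\kappa e$, and $S'=S^+-(\kappa-d_n)ee^\T$. Now $Y\preceq y$ and $Ye=ye$, where $y$ is defined by the largest eigenvalues. Hence
\[
\frac{\det(Y+S^+)}{\det(Y+S)}\ge\frac{\det(y+S^+)}{\det(y+S)}=\frac{y+\kappa}{y+d_n}=\frac{\det(Y+S^+)}{\det(Y+S')} .\qedhere
\]
\end{proof}

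By \eqref{eq:lin}, we may assume that $S_j$ and $S_j^\star$ have the same eigenvalues.

In case (C1), apply the lemma with $j=2$. Let $e$ run through an orthonormal eigenbasis of $S_1$ in increasing order of eigenvalues, and let $H$ be the orthogonal complement of the vectors already used.

In case (C2), let $n_j$ be the rank of $S_j-\lambda_j^-$, so that $\sum_jn_j\le N$. Treat the terminals in turn. The common kernel of the current matrices $S_k-\lambda_k^-$, $k\ne j$, has dimension at least $n_j$. Apply the lemma successively to $n_j$ orthonormal vectors in it, shrinking $H$ from $\R^N$ in the same way. Afterwards, the range of $S_j-\lambda_j^-$ is orthogonal to the other ranges, and treating a later terminal restores this property for the same reason. Case (C3) is identical, with the second statement of the lemma.

In each case, at most $N$ moves lead from $\bS$ to a common rotation of $\bS^\star$, and no move decreases $\cG$. Apply Theorem~\ref{th:comp} to the reversed path, with $c=0$. \hfill$\square$

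\subsection{Proof of Theorem \ref{th:ext}(iii)}
The three conditions in \eqref{eq:pack} allow one to construct couplings of types (C1), (C2) and (C3), respectively. Sufficiency thus follows from (ii).

Conversely, let $J\ge3$, and let $\bS$ dominate all couplings. For the source with $x_j=x_k\sim\mathcal N(0,\epsilon I_N)$ and all other components zero,
\[
\cI(\bS)=\frac1{2N}\log\det\big(1+\epsilon(S_j+S_k)\big)=c_N-\frac{\epsilon^2}{2N}\tr S_jS_k+O(\epsilon^3),
\]
where $c_N$ depends only on $\epsilon$ and the spectra. Hence $\tr S_jS_k$ exceeds its value for oppositely ordered eigenvalues by $o(N)$. Let $P_j$ project on the eigenvalues of $S_j$ above a threshold $u_j$, and let $P_j^\perp=1-P_j$. The excess equals
\[
\iint\big[\tr P_jP_k-(\tr P_j+\tr P_k-N)_+\big]du_j\,du_k=\iint\min\{\tr P_jP_k,\ \tr P_j^\perp P_k^\perp\}\,du_j\,du_k .
\]
Put $\pi_j=\mu_j((u_j,\infty))$. Pass to a subsequence on which each integrand is $o(N)$ almost everywhere. For almost every $u\in\prod_j(\lambda_j^-,\lambda_j^+)$, we have $N^{-1}\tr P_j\to\pi_j\in(0,1)$. Moreover, each pair $(j,k)$ has type 0, meaning $\tr P_jP_k=o(N)$, or type 1, meaning $\tr P_j^\perp P_k^\perp=o(N)$.

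Suppose that $(j,k)$ has type 0 and $(j,l)$ has type 1, with $j,k,l$ distinct. Then
\[
\|P_kP_l^\perp\|_F\le\|P_kP_j\|_F+\|P_j^\perp P_l^\perp\|_F=o(\sqrt N).
\]
So $N^{-1}\tr P_kP_l\to\pi_k$ and $N^{-1}\tr P_k^\perp P_l^\perp\to1-\pi_l$. The pair $(k,l)$ then has neither type, which is impossible.

All pairs therefore have the same type. For type 0, the inequality $(N^{-1}\tr\sum_jP_j)^2\le N^{-1}\tr(\sum_jP_j)^2$ gives $\sum_j\pi_j\le1$. For type 1, it gives $\sum_j(1-\pi_j)\le1$ in the same way, and so $\sum_j\pi_j\ge2$. Changing one threshold changes $\sum_j\pi_j$ by less than one. Hence the same alternative holds for almost every $u$. Letting $u_j\downarrow\lambda_j^-$ in the first case, or $u_j\uparrow\lambda_j^+$ in the second, yields \eqref{eq:pack}. \hfill$\square$

\subsection{Proof of Theorem \ref{th:price}}
Let $V_j$ be an orthonormal basis of the range of $P_j$, and let $\Gamma$ be the Gram matrix of all columns of $V_1,\dots,V_J$. Generate the independent ranges as row spaces of independent Gaussian matrices $G_j$, and stack these into $G$. Then $\det\Gamma=\det(GG^\T)/\prod_j\det(G_jG_j^\T)$. Each determinant on the right is a product of independent chi-square variables, which gives
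\begin{equation}\label{eq:gram}
-\frac1{2N}\log\det\Gamma\to g\qquad\text{almost surely and in mean}.
\end{equation}
Also $\lambda_{\min}(\Gamma)\ge\lambda_{\min}(GG^\T)/\max_j\|G_j\|^2$. Since $\rho<1$, this is almost surely bounded away from zero for large $N$ \cite{bs}. Fix such a realization.

Treat the terminals in turn, each during a time interval of length $1/J$. Let $U$ be the sum of the current ranges of the terminals other than $j$. In a basis of principal vectors, $V_j=V_U\cos\Phi+V_\perp\sin\Phi$. Here $\Phi$ is the diagonal matrix of principal angles, which are positive. The columns of $V_U$ lie in $U$, and those of $V_\perp$ are orthonormal in $U^\perp$. Increase all angles linearly to $\pi/2$. The resulting path is Lipschitz and ends with mutually orthogonal ranges.

The matrix $Y$ from the proof of Lemma~\ref{le:move} equals a scalar $y$ on $U^\perp$. Put $X=V_U^\T(1+\gamma_jY^{-1})V_U\succeq0$ and $y'=1+\gamma_j/y$. Then
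\[
\frac{\det(Y+\gamma_jV_jV_j^\T)}{\det Y}=\det(\cos\Phi\,X\cos\Phi+y'\sin^2\Phi)
=\det(\sin^2\Phi)\,\det\big(y'+X^{1/2}\cot^2\Phi\,X^{1/2}\big).
\]
The last factor is nonincreasing in time. Meanwhile, $\det\Gamma$ is a constant multiple of $\det\sin^2\Phi$. So $\cG(\cdot,\Sigma)-c_N(t)$ is nonincreasing for every $\Sigma$, where $c_N(t)=(2N)^{-1}\log\det\Gamma(t)$ increases from $-g+o(1)$ to $0$. Every subsequence has a further subsequence on which $c_N$ converges at all rational times. Theorem~\ref{th:comp} and Fatou's lemma give the upper bound in \eqref{eq:g}.

For the lower bound, take $x_1=\dots=x_J\sim\mathcal N(0,\nu I_N)$, and let $\Lambda=\diag(\gamma_jI_{M_j})$. For a given realization, the loss is
\[
\frac1{2N}\Big[\log\det\big((\nu\Lambda)^{-1}+1\big)-\log\det\big((\nu\Lambda)^{-1}+\Gamma\big)\Big]\ge0 .
\]
By \eqref{eq:gram} and the bound on $\lambda_{\min}(\Gamma)$, it approaches $g$ as $N\to\infty$ and then $\nu\to\infty$. For the same source, an aligned coupling loses $\frac12(\rho-\max_j\rho_j)\log\nu+O(1)$.

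Finally, $(1-s)\log(1-s)$ is strictly convex, vanishes at $s=0$, and lies in $[-s,0]$. This gives $0<g\le\rho/2$. \hfill$\square$

\subsection{Proof of Proposition \ref{pr:mse}}
Let $x_1=w+as$ and $x_2=w-as$, where $w$ is standard Gaussian and $s$ is independent and uniform on $\{-1,1\}^N$. Choose $\rho_1=\rho_2=\varrho$ with $\varrho\,(\log(2+a^2)+1)<1/8$, and $\gamma_1=\gamma_2=\gamma\ge1$. Let $M_1=M_2=M$.

Given $s$ and the matrices, the measurements are Gaussian with covariance $1+\gamma\Gamma$. Given only the matrices, each measurement has variance $1+\gamma(1+a^2)$. Hence
\[
I(s;y|A)\le M\log(2+a^2)-\tfrac12\Ex\log\det\Gamma .
\]
For complementary matrices $\Gamma$ is the identity, and for independent ones \eqref{eq:gram} applies with $g\le\varrho$. In both cases $I(s;y|A)\le N/8$ for large $N$. Pinsker's inequality and the independence of the signs give
\[
\Ex\|\Ex[s|y,A]\|^2\le2\sum_nI(s_n;y|A)\le N/4 .
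\]
Since $x_1-x_2=2as$, it follows that $\mse\ge3a^2/4$.

With a shared matrix, $y_1-y_2=2a\sqrt\gamma\,V^\T s+\sqrt2\,z$, where $V$ is uniformly distributed with $M$ orthonormal columns. Let $\hat s$ be the maximum likelihood estimate from this difference. A candidate $s'$ with $\|s-s'\|^2\ge N/a^2$ is preferred to $s$ with probability at most $\Ex e^{-\gamma N\beta/4}$, where $\beta=\|V^\T e_1\|^2$. We have $\Pr(\beta\le\vartheta)\le(e\vartheta N/M)^{M/2}$ \cite{dg}. Choosing first $\vartheta$ small and then $\gamma$ large makes the pairwise error probability at most $3^{-N}$. By the union bound, $\|s-\hat s\|^2<N/a^2$ with probability tending to one. The estimate $(a\hat s,-a\hat s)$ then has error per entry $1+a^2\Ex\|s-\hat s\|^2/N\le2+o(1)$. \hfill$\square$

\section{Conclusion}
Among jointly rotation-invariant couplings with bounded spectra, the aligned coupling asymptotically minimizes the information per sample for every source of bounded power. Complementary couplings maximize it whenever they exist, and otherwise no coupling is best for all sources. The reason is that, after an arbitrarily weak side observation, every source responds to a small change of design as a mixture of i.i.d.\ Gaussian sources would. We leave open a single-letter formula for a general coupling, and the choice of coupling that minimizes the error of the estimators in \cite{bhm}.

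\end{document}
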